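\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,amsmath,amssymb,amsthm,parskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\id}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator*{\esssup}{ess\,sup}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{problem}{The Inverse Problem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{\bfseries An Inverse Problem for Infinitely Divisible Moving Average
Random Fields with Arbitrary Simple Kernels}
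\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We recover the L\'evy density of a random measure $\Lambda$ from a lattice sample
of the field $\int f(t-x)\Lambda(dx)$, where $f$ is a known simple function.
Karcher, Roth, Spodarev and Walk solved the underlying dilation equation when one
value of $f$ dominates the others. We give a necessary and sufficient condition
for well-posedness for all their weights. For power weights we also treat the
ill-posed case: whenever the values of $f$ are not symmetrically distributed, we
obtain an explicit inversion formula and the exact order of the modulus of
continuity. The resulting Fourier estimator attains the rates known for L\'evy
processes, without a logarithmic loss. For Sobolev smoothness above $1/2$, we
determine the minimax rate for every simple kernel and every mesh size.
\end{abstract}

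\noindent
Keywords: Infinitely divisible random measure; moving average; L\'evy density;
dilation equation; exponential polynomial; minimax rate.

\section{Introduction}

Consider a stationary infinitely divisible (ID) independently scattered random
measure $\Lambda$ with L\'evy density $v_0$, and the field
\begin{equation}\label{eq:X}
X(t)=\int_{\R^d}f(t-x)\,\Lambda(dx),\qquad f=\sum_{k=1}^n f_k\id_{D_k}.
\end{equation}
The known values $f_k\ne0$ are distinct, and the $D_k$ are disjoint bounded Borel
sets with volumes $w_k>0$. The L\'evy density of $X(0)$ is
\begin{equation}\label{eq:v1}
v_1(x)=Tv_0(x):=\sum_{k=1}^n\frac{w_k}{|f_k|}\,v_0\Big(\frac{x}{f_k}\Big).
\end{equation}
For a weight $h$, typically $h(x)=x$, one wants to recover $g_0=hv_0$ in $L^2(\R)$,
first from $g_1=hv_1$ and then from $N$ observations of $X$.

Karcher, Roth, Spodarev and Walk \cite[Theorem 4.1]{KRSW} proved that the map
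$g_0\mapsto g_1$ is a bijection of $L^2(\R)$ under a contraction condition. For
$h(x)=x$ it says that one of the numbers $w_k|f_k|^{1/2}$ exceeds the sum of the
others. Their error bounds for $g_0$ rest on this condition. Gl\"uck, Roth and
Spodarev \cite[Theorem 2.1]{GRS} treated general kernels and power weights. They
showed that the map is injective if and only if two Mellin symbols of $f$ are
nonzero almost everywhere on a vertical line, and bijective if and only if the
symbols are bounded away from zero there. In the ill-posed case their rate needs a
polynomial lower bound for the symbols and extra smoothness of $g_1$, and an error
$\varepsilon$ in $g_1$ becomes $\varepsilon^\vartheta$ with $\vartheta<1$
\cite[Corollary 2.9]{GRS}. The same lower bound is assumed in \cite{Roth}, and the
estimator of \cite{BPW} also divides by a Mellin symbol. For almost all
$(f_1,\dots,f_n)$ the well-posedness condition of \cite{GRS} coincides with the
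contraction condition. For $h(x)=x$ both fail for the staircase with values
$1,2,3$ on sets of equal volume (Remark \ref{rem:generic}).

We call $f$ \emph{balanced} if the sets $\{f=r\}$ and $\{f=-r\}$ have equal volume
for every $r>0$. Then $T$ annihilates all odd functions. We show that this is the
only obstruction to estimation at the usual rates. Our results are the following.
\begin{enumerate}
\item For every weight admitted in \cite{KRSW}, the map $g_0\mapsto g_1$ is
bijective if and only if the symbols are bounded away from zero on a strip
determined by $h$ (Theorem \ref{th:iff}).
\item For power weights and every unbalanced $f$, a finite formula recovers $g_0$
under a slightly stronger integrability assumption (Theorem \ref{th:inv}). The
modulus of continuity has exact order $\varepsilon\log^m(1/\varepsilon)$ with an
explicit integer $m\le n-1$ (Theorem \ref{th:mod}).
\item In the pure jump case, let $xv_0$ have Sobolev smoothness $\alpha$, and let
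the characteristic function of $X(0)$ decay no faster than $|u|^{-\beta}$. For
every unbalanced $f$ we estimate $xv_0$ with mean squared error
$O(N^{-2\alpha/(2\alpha+2\beta+1)})$ (Corollary \ref{cor:rate}). This is the rate
for L\'evy processes, cf.\ \cite{CG,Kappus}. Lower bounds are given in Theorem
\ref{th:lower}.
\item For $\alpha>1/2$, every simple $f$ and every mesh size, either $v_0$ is not
identifiable from the sampled field or the minimax rate is
$N^{-2\alpha/(2\alpha+1)}$. The second case holds for all small mesh sizes, even if
$f$ is balanced (Theorem \ref{th:dich}).
\end{enumerate}

Several tools are borrowed. Theorem \ref{th:iff} combines Wiener's lemma with a
spectral inclusion of the kind studied by Petkova \cite{Petkova}, which we prove
directly. Lemma \ref{lem:W} adapts the device by which K\"onig \cite{Koenig} and
Wagner \cite{Wagner} construct fundamental solutions. The minimum modulus argument
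in Theorem \ref{th:mod} goes back to Malgrange \cite{Malgrange}. Solutions of a
dilation equation in two weighted spaces were glued together in \cite{BDE}. For
additive deconvolution it is known that zeros of the symbol need not affect the
rate \cite{BG}.

Sections \ref{sec:pre} and \ref{sec:ip} fix the notation and reduce \eqref{eq:v1}
to two difference equations, which are solved in Section \ref{sec:ex}. Sections
\ref{sec:g1} and \ref{sec:v0} contain the estimators, and Section \ref{sec:opt}
discusses their optimality. The lower bounds are proved in the Appendix.

\section{Preliminaries}\label{sec:pre}

We write $\nu_d$ for Lebesgue measure, $\supp f=\{f\ne0\}$ and
$w=\nu_d(\supp f)$. Diameters refer to the maximum norm. Further,
$\F g(u)=\int e^{iux}g(x)\,dx$ and
$\|g\|_{H^\alpha}=\|(1+u^2)^{\alpha/2}\F g\|_2$. Function spaces are complex. As
$T$ has real coefficients, the real versions of our results follow by taking real
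and imaginary parts. For $\delta>0$ put
\[
\rho(x)=\max\{|x|,1/|x|\},\qquad \|g\|_{2,\delta}=\|\rho^\delta g\|_2,\qquad
L^2_\delta=\{g:\|g\|_{2,\delta}<\infty\}.
\]
Positive constants $c,C$ may change from line to line. They may depend on $f$, $h$,
$\delta$, the mesh size and the parameters of a function class, but not on the
sample size or the cut-off.

\subsection{ID Random Measures and Fields}

Let $K$ be the L\'evy--Khintchine exponent of $\Lambda([0,1]^d)$. For every simple
function $\tilde f$ with bounded support,
\begin{equation}\label{eq:cf}
\E\exp\Big(i\int\tilde f\,d\Lambda\Big)=\exp\int_{\R^d}K(\tilde f(x))\,dx,
\end{equation}
and integrals over disjoint sets are independent \cite{RR}. In particular, $X(t)$
and $X(t')$ are independent if $\|t-t'\|_\infty>\diam(\supp f)$.

\subsection{Translations on Weighted Spaces}

For $\omega>0$ let $L^2(\omega)$ be the space with norm $\|\omega V\|_2$. For
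$\omega(t)=e^{\lambda t}$ we denote it by $E_\lambda$ and its norm by
$|V|_\lambda$. Put $S_aV(t)=V(t-a)$ and $\Lap V(z)=\int e^{zt}V(t)\,dt$. By
Plancherel's theorem, $V\mapsto(2\pi)^{-1/2}\Lap V(\lambda+i\,\cdot)$ is unitary
from $E_\lambda$ onto $L^2(\R)$. Moreover $\Lap(S_aV)(z)=e^{az}\Lap V(z)$.

\section{Inverse Problem}\label{sec:ip}

Fix a mesh size $\Delta>0$ and put $Y_j=X(\Delta j)$ for $j\in\Z^d$.

\begin{problem}
Estimate $g_0=hv_0$ from $(Y_j)_{j\in W}$, where $W\subset\Z^d$ has $N$ points.
\end{problem}

A \emph{weight} is a measurable function $h:\R\to\R$, nonzero almost everywhere,
such that
\[
s(y)=\esssup_x\frac{|h(x)|}{|h(yx)|}<\infty\qquad\text{for all }y\neq0.
\]
This includes the weights of \cite{KRSW}. The \emph{power weights} are $|x|^\gamma$
and $\sign(x)|x|^\gamma$ with $\gamma\in\R$. For them we always put
$\sigma=\gamma-1/2$. Equation \eqref{eq:v1} becomes
\begin{equation}\label{eq:main}
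T_hg_0=g_1,\qquad T_hg:=h\,T(g/h),
\end{equation}
and $T_h$ is bounded on $L^2(\R)$ and on every $L^2_\delta$.

Let $r_1,\dots,r_q$ be the distinct numbers among the $|f_k|$. Put $a_k=\log r_k$,
$c_k^\pm=\nu_d\{f=r_k\}\pm\nu_d\{f=-r_k\}$ and
\[
A_\pm=\sum_{k=1}^q c_k^\pm S_{a_k},\qquad
M_\pm(z)=\sum_{k=1}^q c_k^\pm e^{a_kz}.
\]
We call $M_\pm$ the \emph{symbols} of $f$. They and all their derivatives are
bounded on vertical strips. We have $M_+\not\equiv0$, while $M_-\equiv0$ exactly
when $f$ is balanced.

Given $g$, let $v^\pm(x)=(v(x)\pm v(-x))/2$ be the even and odd parts of $v=g/h$.
The \emph{components} of $g$ are $V^\pm(t)=e^tv^\pm(e^t)$. By \eqref{eq:v1}, the
components of $T_hg$ are $A_\pm V^\pm$. Since $s(-1)<\infty$,
\begin{equation}\label{eq:norm}
\|g\|_2\asymp\|\omega V^+\|_2+\|\omega V^-\|_2,\qquad
\omega(t)=|h(e^t)|e^{-t/2}.
\end{equation}
Thus $T_h$ is similar to $A_+\oplus A_-$ on $L^2(\omega)\oplus L^2(\omega)$.
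Multiplying $g$ by $\rho^\delta$ multiplies its components by $e^{\delta|t|}$. For
power weights, $L^2(\omega)=E_\sigma$.

\section{Existence, Uniqueness and Stability of a Solution for $v_0$}\label{sec:ex}

We first decide when \eqref{eq:main} is well posed. Define
\[
\underline\sigma=-\frac12-\lim_{y\to\infty}\frac{\log s(y)}{\log y},\qquad
\overline\sigma=-\frac12+\lim_{y\to\infty}\frac{\log s(1/y)}{\log y}.
\]
The next proof shows that these limits exist, are finite and satisfy
$\underline\sigma\le\overline\sigma$. For a power weight both numbers equal
$\sigma$, and the criterion below reduces to that of \cite{GRS}.

\begin{theorem}\label{th:iff}
Let $h$ be any weight. The operator $T_h$ is a bijection of $L^2(\R)$ if and only
if, for both signs,
\begin{equation}\label{eq:strip}
\inf\{|M_\pm(z)|:\ \underline\sigma\le\re z\le\overline\sigma\}>0.
\end{equation}
In that case $1/M_\pm(z)=\sum_{a\in\Gamma}d_a^\pm e^{az}$ on this strip, where
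$\Gamma$ is the additive group generated by $a_1,\dots,a_q$. If $g_1$ has
components $V_1^\pm$, then the solution of \eqref{eq:main} has components
$\sum_{a\in\Gamma}d_a^\pm S_aV_1^\pm$. These series converge absolutely in
$L^2(\omega)$.
\end{theorem}

\begin{proof}
\emph{Regularization of the weight.} Let $\varphi=\log\omega$. The function
$D(a)=\|\varphi(\cdot+a)-\varphi\|_\infty$ is finite, even and subadditive. It is
lower semicontinuous because translation is continuous for local convergence in
measure. By Baire's theorem $D$ is bounded on some interval, hence on every bounded
set. By Fubini's theorem, $\varphi$ then differs by an essentially bounded function
from the Lipschitz function $\int_0^1\varphi(\cdot+a)\,da$. Passing to an equivalent
norm, we may assume that $\varphi$ is Lipschitz. On $L^2(\omega)$,
\[
\log\|S_a\|=\sup_t\big(\varphi(t+a)-\varphi(t)\big)=\log s(e^{-a})-a/2+O(1).
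\]
The left-hand side is subadditive and $O(|a|)$. Hence the limits exist, and
\begin{equation}\label{eq:ind}
\underline\sigma=\lim_{a\to\infty}\inf_t\frac{\varphi(t+a)-\varphi(t)}a,\qquad
\overline\sigma=\lim_{a\to\infty}\sup_t\frac{\varphi(t+a)-\varphi(t)}a .
\end{equation}
We now fix a sign and omit it from the notation.

\emph{Sufficiency.} Since $M'$ is bounded on strips, $|M|\ge c$ on a strip
$\sigma_1\le\re z\le\sigma_2$ with $\sigma_1<\underline\sigma$ and
$\sigma_2>\overline\sigma$. By \eqref{eq:ind}, $\|S_a\|\le Cp(a)$, where
$p(a)=\max\{e^{\sigma_1a},e^{\sigma_2a}\}$. Consider the convolution Banach algebra
$\ell^1(\Gamma,p)$. Its characters are given by homomorphisms
$\chi:\Gamma\to\mathbb C\setminus\{0\}$ with $|\chi|\le p$. The additive function
$\log|\chi(a)|$ is $O(|a|)$, so it equals $\lambda a$ for some
$\lambda\in[\sigma_1,\sigma_2]$. By Kronecker's theorem, $\chi/|\chi|$ is a
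pointwise limit of characters $e^{i\tau a}$ with $\tau\in\R$. So
$\sum_kc_k\chi(a_k)$ is a limit of values $M(\lambda+i\tau)$ and is not zero. By
Gelfand's theorem, $\sum_kc_k\id_{\{a_k\}}$ has an inverse $(d_a)$ in
$\ell^1(\Gamma,p)$. Then $\sum_ad_aS_a$ converges absolutely in operator norm and
inverts $A$. Applying the character $e^{az}$ gives the expansion of $1/M$.

\emph{Necessity.} It suffices to show that $M(z)$ lies in the spectrum of $A$
whenever $\lambda=\re z\in[\underline\sigma,\overline\sigma]$. Indeed, if $A$ is
invertible, this gives $|M(z)|\ge\|A^{-1}\|^{-1}$. Multiplication by $e^{zt}$
transforms $A-M(z)$ into
\[
A_z=\sum_kc_ke^{a_kz}(S_{a_k}-I)\quad\text{on }L^2(\omega_\lambda),\qquad
\omega_\lambda(t)=e^{-\lambda t}\omega(t).
\]
The operator $B=-\sum_kc_ke^{a_kz}\int_0^{a_k}S_a\,da$ is bounded on this space,
and $(BV)'=A_zV$. Suppose that $A_z$ is invertible. Since $A_z1=0$, we have
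$\int\omega_\lambda^2=\infty$.

Assume first that $\int_0^\infty\omega_\lambda^2=\infty$. The function
$BA_z^{-1}\id_{[t,t+1]}$ is a primitive of $\id_{[t,t+1]}$ and belongs to
$L^2(\omega_\lambda)$. It therefore equals $0$ to the right of $t+1$ and $-1$ to the
left of $t$. Consequently,
\[
\Omega(t):=\int_{-\infty}^t\omega_\lambda^2
\le C\int_t^{t+1}\omega_\lambda^2\le C\omega_\lambda(t)^2=C\,\Omega'(t).
\]
Hence $\Omega(t+a)\ge e^{a/C}\Omega(t)$ for all $t$ and all $a>0$. Also
$\Omega\ge c\,\omega_\lambda^2$, as $\varphi$ is Lipschitz. Thus
$\omega_\lambda(t+a)^2\ge c\,e^{a/C}\omega_\lambda(t)^2$, and \eqref{eq:ind} gives
$\underline\sigma>\lambda$, a contradiction. If
$\int_{-\infty}^0\omega_\lambda^2=\infty$, the reflected argument gives
$\overline\sigma<\lambda$, again a contradiction.
\end{proof}

\begin{remark}\label{rem:generic}
Let $h$ be a power weight, and let the numbers $\log|f_k/f_1|$, $k\ge2$, be
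rationally independent. By Kronecker's theorem, $\inf_\tau|M_\pm(\sigma+i\tau)|$ is
the minimum of $|\sum_kw_k|f_k|^\sigma\zeta_k|$ over
$|\zeta_1|=\dots=|\zeta_n|=1$. This is positive exactly when one of the numbers
$w_k|f_k|^\sigma$ exceeds the sum of the others, which is the contraction condition
of \cite{KRSW}. So the problem is ill posed for almost every kernel that violates
that condition. For $h(x)=x$, the values $1,2,3$ on sets of equal volume give an
example, because $1+\sqrt2>\sqrt3$.
\end{remark}

To go beyond \eqref{eq:strip} we avoid dividing by the symbol. Let
$A=\sum_{k=1}^qc_kS_{a_k}$ be a nonzero one of the operators $A_\pm$, numbered so
that $c_1\neq0$, and let $M$ be its symbol. For real $\lambda$ define a unitary
operator $U_\lambda$ on $E_\lambda$ by
\[
\Lap(U_\lambda V)(z)=\frac{\overline{M(z)}}{M(z)}\,\Lap V(z),\qquad\re z=\lambda .
\]
The zeros of $M$ are isolated and play no role here. For real $\eta\ne0$ put
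$\lambda_j=\sigma+j\eta$, and define numbers $b_j$ and an operator $R_\eta$ by
\begin{equation}\label{eq:R}
\sum_{j=0}^{q-1}b_jy^j=\frac{e^{-2\sigma a_1}}{c_1}
\prod_{k=2}^q\frac{y-e^{2\eta a_k}}{e^{2\eta a_1}-e^{2\eta a_k}},\qquad
R_\eta=S_{a_1}\sum_{j=0}^{q-1}b_jU_{\lambda_j}.
\end{equation}

\begin{lemma}\label{lem:W}
If $V\in\bigcap_{j=0}^{q-1}E_{\lambda_j}$, then $R_\eta AV=AR_\eta V=V$.
\end{lemma}

\begin{proof}
On the line $\re z=\lambda$ we have
$\overline{M(z)}=\sum_kc_ke^{2\lambda a_k}e^{-a_kz}$. Hence
\[
U_\lambda AV=AU_\lambda V=\sum_kc_ke^{2\lambda a_k}S_{-a_k}V,\qquad V\in E_\lambda.
\]
Substituting $y=e^{2\eta a_k}$ in \eqref{eq:R} shows that
$c_k\sum_jb_je^{2\lambda_ja_k}$ equals $1$ for $k=1$ and $0$ for $k\ge2$. Both
expressions in the lemma therefore equal $S_{a_1}S_{-a_1}V$.
\end{proof}

We write $R_\eta^\pm$ for the operator \eqref{eq:R} built from $A_\pm$.

\begin{theorem}\label{th:inv}
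Let $h$ be a power weight, let $f$ be unbalanced, and let $\delta>0$ and
$\eta=\delta/q$. For $g_1\in L^2_\delta$ with components $V_1^\pm$, let $Rg_1$ be
the function with components
\begin{equation}\label{eq:glue}
\id_{(0,\infty)}R^\pm_\eta V_1^\pm+\id_{(-\infty,0]}R^\pm_{-\eta}V_1^\pm .
\end{equation}
Then $R:L^2_\delta\to L^2(\R)$ is linear and bounded, and
\[
RT_hg=g\qquad\text{for all }g\in L^2_\delta.
\]
The two identities $R^\pm_\eta V_1^\pm=R^\pm_{-\eta}V_1^\pm$ are necessary for
\eqref{eq:main} to have a solution in $L^2_\delta$. If they hold, then $Rg_1$ is
the unique solution in $L^2(\R)$.
\end{theorem}

\begin{proof}
All exponents $\lambda$ that occur in $R_\eta$ or $R_{-\eta}$ satisfy
$|\lambda-\sigma|\le\delta$, so $|V|_\lambda\le|e^{\delta|t|}V|_\sigma$. Those of
$R_\eta$ satisfy $e^{\sigma t}\le e^{\lambda t}$ for $t>0$. Therefore
\[
|\id_{(0,\infty)}R_\eta V|_\sigma
\le\sum_j|b_j|e^{\lambda_ja_1}|V|_{\lambda_j}\le C|e^{\delta|t|}V|_\sigma .
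\]
The exponents of $R_{-\eta}$ satisfy $e^{\sigma t}\le e^{\lambda t}$ for $t\le0$,
so the second term of \eqref{eq:glue} obeys the same bound. By \eqref{eq:norm}, $R$
is bounded. If $g_1=T_hg$ with $g\in L^2_\delta$, then Lemma \ref{lem:W} shows that
$R^\pm_\eta V_1^\pm$ and $R^\pm_{-\eta}V_1^\pm$ both equal the corresponding
component of $g$. Conversely, if they agree, then $Rg_1$ has components
$R^\pm_\eta V_1^\pm$, and $T_hRg_1=g_1$ by the same lemma. Uniqueness holds because
$M_\pm\neq0$ almost everywhere on the line $\re z=\sigma$.
\end{proof}

Next we measure the ill-posedness. Let $m$ be the least integer $m\ge0$ such that
\begin{equation}\label{eq:m}
\inf_{\tau\in\R}\ \max_{0\le j\le m}|M_\pm^{(j)}(\sigma+i\tau)|>0
\qquad\text{for both signs.}
\end{equation}
For unbalanced $f$ we have $m\le q-1$. Indeed, $(M^{(j)}_\pm(z))_{0\le j<q}$ is the
image of $(c_k^\pm e^{a_kz})_k$ under the invertible Vandermonde matrix $(a_k^j)$,
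and the latter vector has constant positive length on $\re z=\sigma$. The case
$m=0$ is condition \eqref{eq:strip}. The staircase of Remark \ref{rem:generic} has
$m=1$, and $M_\pm(z)=(1+2^{z-\sigma})^{q-1}$ gives $m=q-1$.

\begin{theorem}\label{th:mod}
Let $h$ be a power weight, let $f$ be unbalanced and let $\delta>0$. For all
$g\in L^2_\delta$ and $0<\vartheta\le1$,
\begin{equation}\label{eq:interp}
\|g\|_2\le C\vartheta^{-m}\|T_hg\|_2^{1-\vartheta}\|g\|_{2,\delta}^{\vartheta},
\end{equation}
where $C$ does not depend on $\vartheta$. Moreover, as $\varepsilon\to0$,
\begin{equation}\label{eq:modulus}
\sup\{\|g\|_2:\ \|T_hg\|_2\le\varepsilon,\ \|g\|_{2,\delta}\le1\}
\asymp\varepsilon\log^m(1/\varepsilon).
\end{equation}
\end{theorem}

\begin{proof}
Fix a sign, a number $0<\eta\le\delta$ and a point $z_0$ with $\re z_0=\sigma$. By
\eqref{eq:m},
\[
\mu:=\max_{j\le m}\eta^j|M^{(j)}(z_0)|\ge c\eta^m.
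\]
Taylor's formula gives $|M(z_0+\eta\zeta)|\le e\mu+C\eta^{m+1}\le C\mu$ for
$|\zeta|<1$. So $\Phi(\zeta)=M(z_0+\eta\zeta)/\mu$ belongs to the set of holomorphic
functions on the unit disc with $|\Phi|\le C$ and
$\max_{j\le m}|\Phi^{(j)}(0)|=1$. This set is compact by Montel's theorem. On it,
the functional $\sup_{0<r\le1/2}\min_{|\zeta|=r}|\Phi(\zeta)|$ is positive and lower
semicontinuous, hence bounded away from zero. Thus $|M|\ge c\eta^m$ on some circle
around $z_0$ of radius at most $\eta/2$, with $c$ independent of $z_0$ and $\eta$.

Let $V$ be the corresponding component of $g\in L^2_\delta$. Then $\Lap V$ and
$H=\Lap(AV)=M\Lap V$ are holomorphic for $|\re z-\sigma|<\delta$. The maximum
principle and the mean value inequality yield
\[
|\Lap V(z_0)|^2\le C\eta^{-2m}\max_{|z-z_0|\le\eta/2}|H(z)|^2
\le C\eta^{-2m-2}\int_{|z-z_0|<\eta}|H(z)|^2\,\nu_2(dz).
\]
We integrate over $\im z_0$ and use Plancherel's theorem to get
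\[
|V|_\sigma^2\le C\eta^{-2m-1}\int_{\sigma-\eta}^{\sigma+\eta}|AV|_\lambda^2\,d\lambda
\le C\eta^{-2m}|e^{\eta|t|}AV|_\sigma^2 .
\]
Adding the two components, we obtain
\begin{equation}\label{eq:key}
\|g\|_2\le C\eta^{-m}\|T_hg\|_{2,\eta},\qquad0<\eta\le\delta.
\end{equation}
For $\eta=\vartheta\delta$, H\"older's inequality and the boundedness of $T_h$ on
$L^2_\delta$ give \eqref{eq:interp}. The choice $\vartheta=1/\log(1/\varepsilon)$
gives the upper bound in \eqref{eq:modulus}.

For the lower bound let $Z=\log(1/\varepsilon)/(2\delta)\ge1$. As $m$ is minimal,
there are a sign and a point $z_0$ with $\re z_0=\sigma$ such that
$|M^{(j)}(z_0)|\le Z^{-m}$ for all $j<m$. (For $m=0$ any point will do.) By Taylor's
formula, $|M(z_0+i\xi)|\le C(Z^{-m}+|\xi|^m)$ for real $\xi$. Fix
$\zeta\in C_c^\infty(-1,1)$ with $\|\zeta\|_2=1$ and put
$V(t)=e^{-z_0t}Z^{-1/2}\zeta(t/Z)$. Then $|V|_\sigma=1$,
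$|e^{\delta|t|}V|_\sigma\le\varepsilon^{-1/2}$ and
\[
|AV|_\sigma^2\le C\int(Z^{-m}+|\xi|^m)^2\,Z|\F\zeta(Z\xi)|^2\,d\xi\le CZ^{-2m}.
\]
Let $g$ have the component $c\varepsilon Z^mV$ for this sign and $0$ for the other.
For small $c$ it satisfies both constraints in \eqref{eq:modulus}, and
$\|g\|_2\asymp\varepsilon Z^m$.
\end{proof}

\section{Estimation of $\F g_1$ for Pure Jump ID Random Fields}\label{sec:g1}

In this section $h(x)=x$, and
\begin{equation}\label{eq:pj}
K(u)=\int(e^{iux}-1)v_0(x)\,dx,\qquad\int(|x|+x^2)v_0(x)\,dx\le L
\end{equation}
with a known constant $L$. Write $G_0=\F g_0$ and $G_1=\F g_1$, and put
$\psi(u)=\E e^{iuY_0}$ and $\theta(u)=\E Y_0e^{iuY_0}$. Differentiating $\psi$ gives
$G_1=\theta/\psi$. Also $|G_1|\le L_1:=L\|f\|_1$. As in \cite{CG,KRSW} we use
\[
\hat\psi(u)=\frac1N\sum_{j\in W}e^{iuY_j},\qquad
\hat\theta(u)=\frac1N\sum_{j\in W}Y_je^{iuY_j}.
\]
Let $\hat G_1(u)$ be the point of the disc $\{|z|\le L_1\}$ nearest to
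$\hat\theta(u)/\hat\psi(u)$, and let $\hat G_1(u)=0$ if $\hat\psi(u)=0$. With this
truncation second moments suffice, whereas \cite[Theorem 5.1]{KRSW} uses fourth
moments.

\begin{lemma}\label{lem:G1}
Under \eqref{eq:pj}, $\E|\hat G_1(u)-G_1(u)|^2\le CN^{-1}|\psi(u)|^{-2}$ for all
$u\in\R$.
\end{lemma}

\begin{proof}
We claim that
\[
|\hat G_1-G_1|\le\frac{2|\hat\theta-\theta|+4L_1|\hat\psi-\psi|}{|\psi|}.
\]
If $|\hat\psi-\psi|\le|\psi|/2$, this follows from
$\hat\theta/\hat\psi-G_1=(\hat\theta-\theta-G_1(\hat\psi-\psi))/\hat\psi$. Otherwise
it follows from $|\hat G_1-G_1|\le2L_1$. Each $Y_j$ is independent of all but at most
$(1+2\diam(\supp f)/\Delta)^d$ of the $Y_{j'}$, and
$\E Y_0^2\le L\|f\|_2^2+L_1^2$. So the unbiased estimators $\hat\theta(u)$ and
$\hat\psi(u)$ have variance at most $C/N$.
\end{proof}

\section{Estimation of the L\'evy Density $v_0$}\label{sec:v0}

Throughout this section $f$ is unbalanced. The first estimator accepts any estimate
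of $g_1$ and loses at most a logarithmic factor. The second works with $\F g_1$ and
avoids this loss.

\subsection{Plug-In Estimator}

Let $h$ be a power weight and $\mathcal K=\{g:\|g\|_{2,\delta}\le L\}$. This set is
convex and weakly compact in $L^2(\R)$, so $T_h\mathcal K$ is closed and convex.
Given an $L^2$-valued estimator $\hat g_1$, let $\hat g_0\in\mathcal K$ be such that
$T_h\hat g_0$ is the metric projection of $\hat g_1$ onto $T_h\mathcal K$. By
\eqref{eq:interp}, $\hat g_0$ is unique and depends continuously on $\hat g_1$.

\begin{theorem}\label{th:plug}
If $g_0\in\mathcal K$ and $\E\|\hat g_1-g_1\|_2^2\le\varepsilon^2$ with
$0<\varepsilon\le1/e$, then
\[
\E\|\hat g_0-g_0\|_2^2\le C\varepsilon^2\log^{2m}(1/\varepsilon).
\]
\end{theorem}

\begin{proof}
The projection is nonexpansive, so $\|T_h(\hat g_0-g_0)\|_2\le\|\hat g_1-g_1\|_2$.
By \eqref{eq:interp} and Jensen's inequality, the risk is at most
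$C\vartheta^{-2m}(2L)^{2\vartheta}\varepsilon^{2-2\vartheta}$. Take
$\vartheta=1/\log(1/\varepsilon)$.
\end{proof}

\subsection{Fourier Approach}

Let $h(x)=x^\gamma$ with $\gamma\in\N$, and let $g_0\in L^1(\R)\cap L^2(\R)$. The
Fourier transforms $G_0,G_1$ of $g_0,g_1$ satisfy
\[
G_1=\tilde TG_0,\qquad\tilde TG(u):=\sum_{k=1}^nw_kf_k^\gamma G(f_ku).
\]
Here $\tilde T$ is the operator $T_h$ of a kernel that takes the value $1/f_k$ on a
set of volume $w_k|f_k|^{2\gamma-1}$. That kernel is unbalanced as well. Let
$\tilde R$ be the left inverse of $\tilde T$ from Theorem \ref{th:inv} with
$\delta=1/4$.

The bound for $\tilde R$ involves the weight $\rho^{1/4}$. We rescale so that this
weight equals $1$ at the cut-off frequency. It is then large only on a short
interval of low frequencies, which carries a small part of the stochastic error.
Put $\chi=\id_{[-1,1]}$. For a jointly measurable, locally bounded estimator
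$\hat G_1$ and a cut-off $l>0$ define
\begin{equation}\label{eq:est}
\hat g_{0,l}(x)=\re\frac1{2\pi}\int_{-l}^le^{-iux}\,
\tilde R\big[\chi\,\hat G_1(l\,\cdot)\big](u/l)\,du .
\end{equation}

\begin{theorem}\label{th:fourier}
Let $\kappa=\min\{1,|f_1|,\dots,|f_n|\}$. There is a constant $C$, depending only on
$f$ and $\gamma$, such that for all $l>0$
\[
\|\hat g_{0,l}-g_0\|_2^2\le C\int_{|u|\ge\kappa l}|G_0(u)|^2\,du
+C\int_{-l}^l\Big(\frac l{|u|}\Big)^{1/2}|\hat G_1(u)-G_1(u)|^2\,du .
\]
\end{theorem}

\begin{proof}
Put $H_0=G_0(l\,\cdot)$, $H_1=G_1(l\,\cdot)$ and $\hat H_1=\hat G_1(l\,\cdot)$, so
that $H_1=\tilde TH_0$. The function $\chi H_0$ is bounded with compact support and
hence lies in $L^2_{1/4}$. By Theorem \ref{th:inv},
$\chi H_0=\tilde R\tilde T(\chi H_0)$. Therefore
\[
\tilde R(\chi\hat H_1)-\chi H_0=\tilde R\big[\chi(\hat H_1-H_1)+\Xi\big],
\]
where
\[
\Xi(u)=\chi(u)\tilde TH_0(u)-\tilde T(\chi H_0)(u)
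=\sum_{k=1}^nw_kf_k^\gamma H_0(f_ku)\big(\chi(u)-\chi(f_ku)\big).
\]
The $k$th term vanishes unless $|u|$ lies between $1$ and $1/|f_k|$. There
$\rho(u)\le\rho(f_k)$ and $|f_ku|\ge\kappa$. The boundedness of $\tilde R$ now gives
\[
\|\tilde R(\chi\hat H_1)-\chi H_0\|_2^2
\le C\int_{-1}^1|u|^{-1/2}|\hat H_1-H_1|^2\,du+C\int_{|u|\ge\kappa}|H_0|^2\,du .
\]
By Plancherel's theorem, $2\pi\|\hat g_{0,l}-g_0\|_2^2$ is at most $l$ times the
left-hand side plus $\int_{|u|>l}|G_0|^2$. A change of variables finishes the proof.
\end{proof}

From now on $h(x)=x$ and $K$ is as in \eqref{eq:pj}. For $\alpha>0$, $\beta\ge0$ and
$L>1$ consider the classes of L\'evy densities
\begin{align*}
\V_\alpha(L)&=\Big\{v_0:\ \|xv_0\|_{H^\alpha}\le L,\ \
\int(|x|+x^2)v_0(x)\,dx\le L\Big\},\\
\V_{\alpha,\beta}(L)&=\big\{v_0\in\V_\alpha(L):\
|\psi(u)|\ge L^{-1}(1+|u|)^{-\beta}\text{ for all }u\big\}.
\end{align*}

\begin{corollary}\label{cor:rate}
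Let $f$ be any unbalanced simple kernel. Use $\hat G_1$ from Section \ref{sec:g1}
and $l=N^{1/(2\alpha+2\beta+1)}$ in \eqref{eq:est}. Then, for every $\Delta>0$ and
every $W$,
\[
\sup_{v_0\in\V_{\alpha,\beta}(L)}\E\|\hat g_{0,l}-g_0\|_2^2
\le CN^{-2\alpha/(2\alpha+2\beta+1)}.
\]
\end{corollary}

\begin{proof}
The first integral in Theorem \ref{th:fourier} is at most
$L^2(\kappa l)^{-2\alpha}$. By Lemma \ref{lem:G1} and the identity
$\int_{-l}^l(l/|u|)^{1/2}du=4l$, the second has expectation at most
$Cl^{2\beta+1}/N$.
\end{proof}

\begin{remark}
Theorems \ref{th:mod}, \ref{th:plug}, \ref{th:fourier} and Corollary \ref{cor:rate}
extend to kernels that have a single unbalanced plateau. Let $f$ be measurable with
bounded support, on which $|f|$ lies between two positive constants. Suppose that
$\nu_d\{f=r\}\ne\nu_d\{f=-r\}$ for some $r>0$. Sums over $k$ become integrals over
$\supp f$, and the symbols are still entire and bounded on vertical strips.

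The index $m$ is finite. Otherwise Montel's theorem would give a sign and numbers
$\tau_j$ such that $M_\pm(\sigma+i\tau_j+\cdot)\to0$ locally uniformly. But by
dominated convergence,
\[
\frac1{2Z}\int_{\tau-Z}^{\tau+Z}M_\pm(\sigma+i\xi)\,r^{-\sigma-i\xi}\,d\xi
\longrightarrow\nu_d\{f=r\}\pm\nu_d\{f=-r\}\ne0
\]
as $Z\to\infty$, uniformly in $\tau$. Hence the proof of Theorem \ref{th:mod}
applies, both to $T_h$ and to $\tilde T$. By \eqref{eq:key}, the inverse of
$\tilde T$ is bounded from the subspace $\tilde TL^2_{1/4}$ of $L^2_{1/4}$ into
$L^2(\R)$. Extend it by continuity, and by zero on the orthogonal complement. This
operator replaces $\tilde R$, although it is no longer explicit. The bound for $\Xi$
follows from Minkowski's inequality, and the other steps are unchanged.
\end{remark}

\section{Optimality of the Fourier Estimator}\label{sec:opt}

Let $f$ be any kernel as in \eqref{eq:X}. For a class $\V$ put
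\[
\mathcal R_N(\V)=\inf_{\hat g}\sup_{v_0\in\V}\E\|\hat g-g_0\|_2^2,
\]
where $\hat g$ ranges over all estimators based on $(Y_j)_{j\in W}$. The following
theorem is proved in the Appendix.

\begin{theorem}\label{th:lower}
The bound $\mathcal R_N(\V_{\alpha,\beta}(L))\ge cN^{-2\alpha/(2\alpha+2\beta+1)}$
holds in each of the following cases:
\begin{itemize}
\item[(i)] $\beta=0$, with arbitrary $\alpha>0$, $L>1$ and $\Delta>0$;
\item[(ii)] $\beta>0$, $0<\alpha<1/2$, $\Delta>\diam(\supp f)$ and
$L\ge L_0(f,\alpha,\beta)$.
\end{itemize}
\end{theorem}

So Corollary \ref{cor:rate} is sharp in these cases. (The order $N^{-1}$ quoted in
the introduction of \cite{KRSW} is that of the variance term at a fixed cut-off.)
The range $\alpha>1/2$ has to be excluded in (ii). Indeed, $K'=iG_0$, so in that
range $|K|\le\|G_0\|_1\le C_\alpha L$ on $\V_\alpha(L)$. By \eqref{eq:cf},
\begin{equation}\label{eq:incl}
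\V_\alpha(L)\subset\V_{\alpha,0}(L'),\qquad L'=\max\{L,e^{wC_\alpha L}\},\qquad
\alpha>1/2 .
\end{equation}
For $\beta>0$ we do not determine the minimax rate if $\alpha=1/2$, or if
$\alpha<1/2$ and the observations are dependent.

For $\alpha>1/2$ we can also settle the case of balanced kernels, by using the joint
law of the sample. For a finitely supported real sequence $y=(y_j)_{j\in\Z^d}$
define the simple kernel $f^y=\sum_jy_jf(\cdot+\Delta j)$. The zero kernel counts as
balanced.

\begin{theorem}\label{th:dich}
Let $\alpha>1/2$, $L>1$ and $\Delta>0$, and let $W$ run through cubes with
$N\to\infty$.
\begin{itemize}
\item[(i)] If some $f^y$ is unbalanced, then
$\mathcal R_N(\V_\alpha(L))\asymp N^{-2\alpha/(2\alpha+1)}$.
\item[(ii)] Otherwise $v_0$ and $v_0(-\,\cdot)$ always give the same law of
$(Y_j)_{j\in\Z^d}$, and $\mathcal R_N(\V_\alpha(L))\asymp1$.
\end{itemize}
For every $f$ there is $\Delta_0>0$ such that case (i) holds for all
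$\Delta<\Delta_0$.
\end{theorem}

\begin{proof}
(i) The variables $\sum_jy_jY_{k+j}$, $k\in\Z^d$, form a lattice sample of the
moving average with kernel $f^y$. For large $N$, at least $N/2$ of them are
observed. Corollary \ref{cor:rate} and \eqref{eq:incl}, both applied to $f^y$, give
the upper bound. The lower bound follows from Theorem \ref{th:lower}(i).

(ii) Reflecting $v_0$ replaces $K(u)$ by $K(-u)$. If $f^y$ is balanced, then
$\int K(f^y)=\int K(-f^y)$. By \eqref{eq:cf}, all finite-dimensional characteristic
functions of $Y$ are unchanged. The class $\V_\alpha(L)$ is invariant under
reflection and contains a density that is not even, so $\mathcal R_N\ge c$. The zero
estimator gives $\mathcal R_N\le C$.

For the last assertion we use third-order correlations, as in \cite{LR}. The function
$\Theta(t,t')=\int f(x)f(x+t)f(x+t')\,dx$ is continuous on $\R^{2d}$. Its Fourier
transform $\F f(\xi)\F f(\xi')\F f(-\xi-\xi')$ is a product of entire functions,
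none of which vanishes identically. So $\Theta$ has no zero in some open ball, and
this ball meets $\Delta\Z^{2d}$ for all small $\Delta$. By polarization, the cubic
form $y\mapsto\int(f^y)^3$ is then not identically zero. A kernel whose cube has
nonzero integral is unbalanced.
\end{proof}

\begin{remark}
Both cases occur for $f=\id_{[0,1)}-\id_{[1,2)}$, whose values are those of the
counterexample in \cite[Remark 4.3]{KRSW}. For $\Delta\ge2$ the translates of $f$
have disjoint supports, so (ii) holds. For $\Delta=1$ the kernel $f-f(\cdot+1)$ takes
the values $-1,2,-1$, so (i) holds.
\end{remark}

\section*{Appendix}

We prove Theorem \ref{th:lower} by Assouad's method \cite{Tsybakov}. In case (ii)
the reference law is a bilateral gamma law, as in \cite{NR}.

\begin{proof}[Proof of Theorem \ref{th:lower}]
\emph{The hypotheses.} Fix an integer $p\ge\max\{1,\beta\}$ and a nonzero real
function $\zeta\in C_c^\infty(0,1)$. Choose nonnegative
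$\phi_0,\phi_1\in C_c^\infty(0,1)$ with $\phi:=\phi_1-\phi_0=\zeta^{(p)}$. Let
$J=\lceil N^{1/(2\alpha+2\beta+1)}\rceil$, $b=1/J$ and $x_j=1+jb$. Note that
$Nb^{2\alpha+2\beta+1}\le1$. For $0<\varepsilon\le1$, $\iota\in\{0,1\}$ and
$\vartheta\in\{0,1\}^J$ put
\[
\phi_{j,\iota}(x)=\varepsilon b^\alpha\phi_\iota\Big(\frac{x-x_j}b\Big),\qquad
v_\vartheta=v_*+\sum_{j=0}^{J-1}\phi_{j,\vartheta_j}.
\]
In case (i) let $v_*=\varepsilon\phi_*$, where $\phi_*\in C_c^\infty(0,3)$ is fixed
and $\phi_*\ge\id_{[1,2]}$. In case (ii) let $v_*(x)=\lambda e^{-|x|}/|x|$ with
$\lambda=\beta/(2w)$. Then $xv_*\in H^\alpha$ because $\alpha<1/2$, and under $v_*$
the characteristic function of $Y_0$ is
\[
\psi_*(u)=\prod_{k=1}^n(1+f_k^2u^2)^{-\lambda w_k}\asymp(1+|u|)^{-\beta}.
\]

The bumps have disjoint supports in $[1,2]$. So
$\|x\sum_j\phi_{j,\vartheta_j}\|_{H^k}\le C_k\varepsilon b^{\alpha-k}$ for integers
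$k\ge0$, and by interpolation the $H^\alpha$-norm is at most $C\varepsilon$. The
total mass of the bumps is at most $C\varepsilon$, so they multiply $|\psi|$ by a
factor of at least $e^{-C\varepsilon}$. Hence all $v_\vartheta$ belong to
$\V_{\alpha,\beta}(L)$ if $\varepsilon$ is small and, in case (ii), $L$ is large.

Let $\vartheta$ and $\vartheta'$ differ only in coordinate $j$. The squared
$L^2$-distance between $xv_\vartheta$ and $xv_{\vartheta'}$ on $[x_j,x_{j+1}]$ is at
least $\varepsilon^2b^{2\alpha+1}\|\phi\|_2^2$. We show below that the two laws of
the sample have total variation distance at most $1/2$, for a small $\varepsilon$
that does not depend on $N$. Then the risk of any estimator on this interval,
averaged over the two hypotheses, is at least
$\varepsilon^2b^{2\alpha+1}\|\phi\|_2^2/8$. Averaging over $\vartheta$ and summing
over $j$ gives $\mathcal R_N\ge cb^{2\alpha}$, which is the assertion.

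\emph{Case (i).} The sample is a function of the Poisson process of the jumps of
$\Lambda$ in $\bigcup_{k\in W}(\Delta k-\supp f)$, a set of volume at most $Nw$. Since
$v_*\ge\varepsilon$ on $[1,2]$, the Hellinger affinity of the two Poisson processes
is at least
\[
\exp\Big(-\frac{Nw}2\int\big(\sqrt{v_\vartheta}-\sqrt{v_{\vartheta'}}\big)^2\Big)
\ge\exp(-C\varepsilon Nb^{2\alpha+1})\ge e^{-C\varepsilon}.
\]
The total variation distance is thus at most $(1-e^{-2C\varepsilon})^{1/2}$.

\emph{Case (ii).} Now the observations are independent and identically distributed.
Put $r=\max_k|f_k|$ and $a=3/(4r)$. The functions $\mu_\iota=T\phi_{j,\iota}$ are
supported in $[-2r,2r]$. They have the same integral $\mu\le C$, because
$\int\phi=0$. Let $Q_\iota$ be the law with characteristic function
$\psi_*\exp(\F\mu_\iota-\mu)$. The two laws of $Y_0$ arise from $Q_0$ and $Q_1$ by
convolution with one common law. So it suffices to compare $Q_0^{\otimes N}$ and
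$Q_1^{\otimes N}$.

The law with characteristic function $\psi_*$ has the law of $r(\xi-\xi')$ as a
convolution factor. Here $\xi,\xi'$ are independent gamma variables of rate $1$ with
a common density $\pi_0$. The density of $\xi-\xi'$ at $x$ is at least
\[
\int_1^2\pi_0(|x|+y)\pi_0(y)\,dy\ge ce^{-3|x|/2}.
\]
Convolution with a fixed law preserves such a bound up to the constant. So the law
with characteristic function $\psi_*$ has a density $p_*\ge ce^{-2a|x|}$. The
densities $p_\iota$ of $Q_\iota$ satisfy $p_\iota\ge e^{-\mu}p_*$, and
$e^{a|x|}p_\iota$ is integrable since $a<1/r$. By Plancherel's theorem,
\[
\chi^2(Q_1,Q_0)\le C\int(p_1-p_0)^2e^{2a|x|}\,dx
\le C\int_{|\im z|=a}|\psi_*(z)|^2\big|e^{\F\mu_1(z)}-e^{\F\mu_0(z)}\big|^2\,|dz| .
\]

We bound the two factors for $z=u\pm ia$. First,
$\re(1+f_k^2z^2)\ge7/16+f_k^2u^2$, so $|\psi_*(z)|\le C|z|^{-\beta}$. Second,
$|\F\phi(z')|=|z'|^p|\F\zeta(z')|\le C|z'|^\beta/(1+|z'|)$ for $|\im z'|\le1$. Since
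$|\F\mu_\iota(z)|\le C$, this gives
\[
\big|e^{\F\mu_1(z)}-e^{\F\mu_0(z)}\big|
\le C\varepsilon b^{\alpha+1}\Big|\sum_{k=1}^nw_ke^{if_kx_jz}\F\phi(bf_kz)\Big|
\le C\varepsilon b^{\alpha+1}\frac{|bz|^\beta}{1+b|u|}.
\]
Hence
\[
\chi^2(Q_1,Q_0)\le C\varepsilon^2b^{2\alpha+2\beta+2}\int\frac{du}{(1+b|u|)^2}
\le\frac{C\varepsilon^2}N .
\]
It follows that $\chi^2(Q_1^{\otimes N},Q_0^{\otimes N})\le e^{C\varepsilon^2}-1$.
For small $\varepsilon$ the total variation distance is therefore at most $1/2$.
\end{proof}

\end{document}
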